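# Sharp Dimension-Free Mixing Times for Proximal-IMH with Approximate Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-IMH, introduced by Chen and Biros, samples the posterior of a Bayesian inverse problem by applying a correction $K$ to draws from a cheaper approximate posterior. For a strongly log-concave prior with condition number $\kappa$, their mixing estimate is governed by $d\kappa^2\|I-K^{-1}\|^2$. Its proof needs a warm start and needs this quantity to be small. We prove a bound governed by $\kappa\|I-K\|_F^2$ and explicit residual and data terms. It has no dimension factor and needs neither assumption. Gaussian examples match it up to a constant in the exponent, and they show that the earlier linear scaling fails for large errors. For typical data, we extend the analysis to multimodal priors, non-Gaussian noise and nonlinear operators. Finally, we give a localized version of the sampler whose warm-start mixing time is linear in the new quantity, up to logarithms, for errors of any size.

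## 1 Introduction

We study the recovery of $x\in\mathbb R^d$ from data

$$y=A(x)+e,\qquad A=OF,$$

where $x$ has prior density $p=e^{-f}$, the noise $e$ has density $q$, $F$ is a forward operator and $O$ is an observation operator. In tomography and scattering, evaluating $F$ means solving a differential equation. A coarse grid or a truncated solver gives a cheaper operator $\tilde F$, and hence $\tilde A=O\tilde F$. The question is how accurate $\tilde A$ must be to yield an efficient sampler for the exact posterior.

Chen and Biros (2026a,b) analyze three independence Metropolis–Hastings (IMH) samplers built on $\tilde A$: Approx-IMH, Latent-IMH and Proximal-IMH. Suppose that the operators are linear, the noise is Gaussian, and $f$ is $m$-strongly convex and $L$-smooth, with $\kappa=L/m$. Their main result (2026b, Theorem 3.3) gives Proximal-IMH the mixing time

$$\tau(\epsilon)\sim d\,\kappa^2\,\|I-K^{-1}\|^2\log(1/\epsilon),\tag{1}$$

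where $K$ is the correction matrix defined in Section 2. They derive (1) from their Theorem A.3, which assumes a warm start and a small local Lipschitz constant for the log-weight. The latter condition keeps the prefactor in (1) bounded.

The general theory of IMH with unbounded weights has advanced recently (Deligiannidis et al., 2024; Brown, 2026; Daeijavad and Asoodeh, 2026; Liu and Chewi, 2026). These results take moments, tails or Rényi divergences of the weight as their input. Our task is to find those tails from the prior and the operator error. Closer to our last result, Kutri and Scheichl (2026) localize a surrogate for a general strongly log-concave target. Their warm-start bound is of order $\kappa'\max\{\kappa',d\}$ up to logarithms, where $\kappa'$ is the condition number of the target. For a posterior, $\kappa'$ can diverge as the noise vanishes.

We make four contributions.

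❶ Under the hypotheses of (1), we bound the mixing time of all three samplers for every $y$. For Proximal-IMH, a Frobenius norm replaces the dimension factor and $\kappa$ replaces $\kappa^2$. No warm start or smallness condition is needed (Theorem 3.3).

❷ We prove a matching worst-case lower bound (Theorem 3.4).

❸ For typical $y$, we remove log-concavity, Gaussianity of the noise, and linearity (Theorem 3.5). This covers the Gauss–Newton sampler, for which Chen and Biros give no mixing guarantee.

❹ We construct a localized sampler that is polynomial in the new quantity at every error level (Theorem 3.8).

## 2 Background

The exact and approximate posteriors are

$$\pi(x)\propto q(y-A(x))\,p(x),\qquad \pi_a(x)\propto q(y-\tilde A(x))\,p(x).$$

Each sampler draws $\tilde x\sim\pi_a$ and proposes $T(\tilde x)$ for an invertible map $T$. We write $\pi_T=T_\#\pi_a$ and $\Delta A=\tilde A-A$, and we exclude the trivial case $\Delta A=0$.

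Approx-IMH takes $T=I$, and Latent-IMH takes $T=F^{-1}\tilde F$. Proximal-IMH sends $\tilde x$ to the minimizer of

$$\|A(x)-\tilde A(\tilde x)\|^2+\beta\|x-\tilde x\|^2,\qquad \beta>0.\tag{2}$$

For linear operators this map is

$$K=I+A^\top(AA^\top+\beta I)^{-1}\Delta A.$$

Let $\omega=\pi/\pi_T$ be the weight. IMH moves from $x$ to a proposal $x'\sim\pi_T$ with probability $\min\{1,\omega(x')/\omega(x)\}$. With $P_T$ denoting this kernel, the mixing time is

$$\tau_T(\epsilon)=\min\{n:\|\pi_TP_T^n-\pi\|_{\rm TV}\le\epsilon\},\qquad \epsilon\in(0,1).$$

The following lemma is a standard consequence of the common-proposal coupling (Roberts and Rosenthal, 2011; Deligiannidis et al., 2024).

**Lemma 2.1.** *If $M\ge1$ and $\pi(\omega>M)\le\epsilon/3$, then $\tau_T(\epsilon)\le 3M\log(3/\epsilon)$.*

Proofs not given in the text are in Appendix A.

## 3 Mixing of Proximal Independent Metropolis–Hastings

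### 3.1 Linear Input–Output Operator

**Assumption 3.1.** The maps $A,\tilde A,T$ are linear, and $T$ is invertible. The noise is $\mathcal N(0,\sigma^2I)$. The function $f$ is $m$-strongly convex and $L$-smooth.

Define the mismatch matrix $C$ and the scaled score $a$ by

$$C=\begin{pmatrix}\sqrt L\,(I-T)\\ (\tilde A-AT)/\sigma\end{pmatrix},\qquad a(x)=\begin{pmatrix}\nabla f(x)/\sqrt L\\ (Ax-y)/\sigma\end{pmatrix}.$$

The upper block of $C$ measures how far a sample is moved. The lower block measures the operator error left after the move. Put $k=\max\{1,\|T^{-1}\|\}$, $\bar x=\mathbb E_\pi x$ and $\bar a=\mathbb E_\pi a$. Our bounds depend on

$$D=\frac{k^2}{m}\big(\|C\|_F^2+\|C^\top\bar a\|^2\big)+\|CT^{-1}\bar x\|^2,\qquad b=\frac{k\|C\|}{\sqrt m}.$$

Note that $b^2\le D$. The data enter only through $\bar x$ and $\bar a$; the corresponding terms are absorbed into constants in (1). On average they cost a constant factor. If the prior has mean zero and $y$ is drawn from the model, then

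$$\mathbb E_yD\le 3k^2\|C\|_F^2/m.\tag{3}$$

### 3.2 Comparison of Proposal Distributions

The proximal correction has the smallest mismatch among all linear corrections.

**Proposition 3.2.** *Let $K_\star$ be the matrix $K$ for $\beta=L\sigma^2$. For every $T$,*

$$C^\top C=L\,\Delta A^\top(AA^\top+L\sigma^2I)^{-1}\Delta A+(T-K_\star)^\top\big(LI+\sigma^{-2}A^\top A\big)(T-K_\star).$$

*Proof.* The number $\sigma^2\|C\tilde x\|^2$ is the objective (2) at $x=T\tilde x$, with $\beta=L\sigma^2$. Expand this quadratic around its minimizer $K_\star\tilde x$. ∎

The table compares the leading part of $D$ with the prefactors of Chen and Biros (2026b). As they do, we suppress factors of $\|T\|$ and $\|T^{-1}\|$ in this comparison.

| Scheme | Earlier prefactor | $\lVert C\rVert_F^2/m$ |
|---|---|---|
| Approx | $d\lVert A^\top\Delta A\rVert^2/(m^2\sigma^4)$ | $\lVert\Delta A\rVert_F^2/(m\sigma^2)$ |
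| Latent | $d\kappa^2\lVert I-T^{-1}\rVert^2$ | $\kappa\lVert I-T\rVert_F^2$ |
| Proximal | $d\kappa^2\lVert I-K^{-1}\rVert^2$ | $\kappa\lVert I-K\rVert_F^2+\lVert\tilde A-AK\rVert_F^2/(m\sigma^2)$ |

The normal equation of (2) is $A^\top(\tilde A-AK)=\beta(K-I)$. Hence, if $AA^\top\succeq s_0^2I$, Proximal-IMH satisfies

$$\|C\|_F^2\le\Big(L+\frac{\beta^2}{\sigma^2s_0^2}\Big)\|I-K\|_F^2 .$$

For $\beta=\Theta(\sigma^2)$, the residual term is therefore negligible at small noise.

The residual term cannot be omitted in general. Take $p=\mathcal N(0,I)$, $A=sI$, $\tilde A=\sigma I$, $\beta=\sigma^2$ and $y=0$. As $s\to0$ we have $K\to I$, whereas $\pi\to\mathcal N(0,I)$ and $\pi_K\to\mathcal N(0,I/2)$.

### 3.3 Mixing Time of IMH Schemes

For $\ell>0$, set

$$\Phi(\ell)=D+\sqrt{D\ell}+(b+b^2)\,\ell .$$

**Theorem 3.3 (Upper bound for the three schemes).** *Under Assumption 3.1, for every $y$ and every $\ell>0$,*

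$$\mathrm{KL}(\pi\|\pi_T)\le 2D,\qquad \pi\big(\omega>e^{3\Phi(\ell)}\big)\le e^{-\ell}.\tag{4}$$

*Consequently, with $\ell=\log(3/\epsilon)$,*

$$\tau_T(\epsilon)\le 3\ell\,e^{3\Phi(\ell)}.$$

*Proof sketch.* The main part of the log-weight is the bilinear form $\langle a(x),CT^{-1}x\rangle$. A Lipschitz estimate allows $\nabla f$ to fluctuate on the scale $L/\sqrt m$. A transport inequality with Bregman cost controls $x$ and $\nabla f$ together, on the scales $1/\sqrt m$ and $\sqrt L$. This saves a factor $\kappa$, and only second moments of the two factors appear. The same inequality bounds the normalizing constant. Appendix A.3 has the full proof.

In particular, $\tau_T(\epsilon)=O(\ell)$ when $D\ell$ and $b\ell$ are bounded. Consider fixed accuracy, small noise and data as in (3). The tolerable size of $\|I-K^{-1}\|$ then grows from $1/(\kappa\sqrt d)$ to at least the order $1/\sqrt{\kappa\operatorname{rank}\Delta A}$.

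The exponent cannot be improved beyond a constant factor.

**Theorem 3.4 (Lower bound).** *There is a universal $\epsilon_0>0$ with the following property. Let $n\ge1$, $\kappa\ge3$, $0<t\le1$, $0<\sigma^2\le1/\kappa$ and $0<\beta\le\kappa\sigma^2$. There is a problem on $\mathbb R^{2n}$, with invertible $F,\tilde F$ and a Gaussian prior with $m=1$ and $L=\kappa$, for which Proximal-IMH has*

$$\|I-K^{-1}\|\le t,\qquad \tfrac14 n\kappa t^2\le D\le4n\kappa t^2,\qquad \tfrac12\sqrt\kappa\,t\le b\le2\sqrt\kappa\,t,$$

*and, for all $\epsilon\le\epsilon_0$ and $\ell=\log(3/\epsilon)$,*

$$\tau_K(\epsilon)\ge\tfrac12e^{\Phi(\ell)/576}-1.$$

*The same statements hold for Latent-IMH on this problem. For Approx-IMH, the last bound holds on a Gaussian problem with any prescribed $b>0$ and $D=nb^2$.*

Thus the mixing time can be exponential in $\kappa\|I-K\|_F^2$ and can grow as a power of $1/\epsilon$. In particular, (1) cannot hold as a bound for all dimensions and accuracies. Both phenomena are known for IMH in general (Mengersen and Tweedie, 1996; Brown, 2026). Theorems 3.3 and 3.4 determine their size in terms of the prior and the operators.

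### 3.4 Nonlinear Operators and Multimodal Priors

We now drop Assumption 3.1. Let $A,\tilde A$ be measurable, and let $T$ be a $C^1$ diffeomorphism of $\mathbb R^d$. The acceptance ratio uses the true density $\pi_T$, including its Jacobian factor. Define

$$v(x)=T^{-1}(x)-x,\qquad r(x)=\tilde A(T^{-1}(x))-A(x).$$

**Theorem 3.5 (Mixing without convexity).** *Let $p,q$ be positive $C^2$ densities with*

$$-\nabla^2\log p\preceq LI,\qquad -\nabla^2\log q\preceq\sigma^{-2}I.\tag{5}$$

*Let $\epsilon,\delta\in(0,1)$ and $\ell=\log(12/(\epsilon\delta))$. Let $\Omega$ be an open set with probability at least $1-e^{-\ell}$ under both $p$ and $T_\#p$. Suppose that $v$ is $\theta$-Lipschitz on $\Omega$, with $0<\theta\le\frac12$, and that for some $Q>0$,*

$$L\|v\|^2+\sigma^{-2}\|r\|^2+16\|\nabla v\|_F^2\le Q\quad\text{on }\Omega.\tag{6}$$

*Then, with probability at least $1-\delta$ over $y$ drawn from the model,*

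$$\tau_T(\epsilon)\le6\ell\exp\big(Q+\sqrt{8Q\ell}+8\theta\ell\big).$$

There is no lower curvature bound and no isoperimetric assumption. For $\beta=L\sigma^2$, the first two terms of (6) are exactly the objective (2) divided by $\sigma^2$. The proof is modeled on the Rényi bounds for translates under an upper curvature bound (see Altschuler and Chewi, 2024). We apply that idea to a nonlinear displacement of the joint law of $(x,y)$.

**Corollary 3.6 (Multimodal priors).** *Assume (5), and suppose that $\mathbb E_pe^{\langle u,x\rangle}\le e^{\varsigma^2\|u\|^2/2}$ for all $u$, with $\varsigma^2\ge1/L$. Let $A,\tilde A,T$ be linear with $\|I-T\|\le\frac13$, and take $\ell$ as in Theorem 3.5. With probability at least $1-\delta$,*

$$\tau_T(\epsilon)\le6\ell\,e^{c\,\Phi(\ell)},$$

*where $c$ is universal and $\Phi$ is evaluated at $D=\varsigma^2\|C\|_F^2$ and $b=\varsigma\|C\|$.*

For example, any centered mixture of Gaussians $\mathcal N(\mu,I/L)$ with $\|\mu\|\le R$ qualifies, with $\varsigma^2=R^2+1/L$. The number of modes does not enter.

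For nonlinear $A$ with Jacobian $J$, Chen and Biros use one Gauss–Newton step:

$$T(\tilde x)=\tilde x+J^\dagger(\tilde x)\,\Delta A(\tilde x),\qquad J^\dagger=J^\top(JJ^\top+\beta I)^{-1}.$$

**Corollary 3.7 (Gauss–Newton correction).** *Assume (5). Let $A$ be $C^2$, with $JJ^\top\succeq s_0^2I$ everywhere and $J$ being $L_J$-Lipschitz in operator norm. Let $\Delta A$ be $C^1$, with $\|\Delta A(x)\|\le\zeta$ and $\|\nabla\Delta A(x)\|\le\zeta$ for all $x$. Put $c_1=1/s_0+2L_J/s_0^2$ and suppose that $c_1\zeta\le\frac13$. Then Theorem 3.5 applies with $\Omega=\mathbb R^d$, $\theta=\frac32c_1\zeta$ and*

$$Q=\frac{L\zeta^2}{s_0^2}+\frac{(\beta\zeta+L_J\zeta^2/2)^2}{\sigma^2s_0^4}+36\,d\,c_1^2\zeta^2.$$

With $\beta=\Theta(\sigma^2)$, this bound stays bounded as $\sigma\to0$ provided that $\zeta=O(\sqrt\sigma)$. Without the correction, (6) gives $Q=\zeta^2/\sigma^2$, which calls for $\zeta=O(\sigma)$.

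### 3.5 Polynomial Mixing by Localization

We return to Assumption 3.1. By Theorem 3.4, a bound that is polynomial for large errors requires a different chain. We place one corrected IMH step inside the proximal sampler of Lee et al. (2021). The surrogate is recentered to be exact at the localization point, as in Cui et al. (2019). Define

$$W(x,h)=\log\frac{p(x)\,q(y-Ax)}{p\big(x+(I-T)h\big)\,q\big(y-Ax-(\tilde A-AT)h\big)} .$$

**Algorithm 1 (Localized step from $x$, with parameter $\eta>0$).**

1. Draw $h\sim\mathcal N(0,\eta I)$ and set $z=x-Th$.
2. Draw $h'$ from $g_z(h')\propto p(z+h')\,q(y-Az-\tilde Ah')\,e^{-\|h'\|^2/(2\eta)}$.
3. Move to $x'=z+Th'$ with probability $\min\{1,e^{W(x',h')-W(x,h)}\}$. Otherwise stay at $x$.

Once $Az$ is known, step 2 involves only the cheap operator. An iteration applies $T$ and $A$ a constant number of times.

**Theorem 3.8 (Localized chain).** *Under Assumption 3.1, Algorithm 1 is reversible with respect to $\pi$. Let the initial law be at most $\gamma\pi$, and set*

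$$j=4\log\frac{6(1+D)\gamma}{\epsilon},\qquad \eta=\frac{k^2}{12m\,(jD+j^2b^2)}.$$

*Then the chain is within $\epsilon$ of $\pi$ in total variation after at most*

$$3j\,\big(1+12jD+12j^2b^2\big)$$

*steps. Here $D$ and $b$ may be replaced by any upper bounds that satisfy $b^2\le D$.*

The bound is $1+D$ up to logarithms.

The chain can also be started from $\pi_T$. Let $\Phi'$ be $\Phi(\log(3/\epsilon))$ for the exchanged triple $(\tilde A,A,T^{-1})$. By (4), $\pi_T(\pi_T/\pi>e^{3\Phi'})\le\epsilon/3$. Conditioning on the complementary event shows that $\pi_T$ is within $\epsilon/3$ of a law bounded by $\frac32e^{3\Phi'}\pi$. Theorem 3.8 with $\gamma=\frac32e^{3\Phi'}$ then gives accuracy $4\epsilon/3$ in time polynomial in $D$, $\Phi'$ and $\log(1/\epsilon)$.

## 4 Conclusion

The mixing of Proximal-IMH is controlled by the mismatch matrix $C$, which the proximal step with $\beta=L\sigma^2$ minimizes. The worst-case mixing time is exponential in $\Phi$, and localization makes it polynomial. For typical data, an upper curvature bound takes the place of convexity, and the operators may be nonlinear.

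**Limitations.** The upper and lower bounds match in the worst case, up to a constant in the exponent and a factor $\log(1/\epsilon)$. Theorem 3.5 covers most data rather than all data, and it does not cover implementations that drop the Jacobian ratio. All results assume exact draws from the surrogate distributions. The proposals of Algorithm 1 cannot be precomputed, and we do not claim that its rate is optimal.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 2.1

Start one chain from $\pi_T$ and one from $\pi$, and give them the same proposals and uniform variables. Since $\pi_T(\omega>M)\le\pi(\omega>M)$, both initial weights are at most $M$ except with probability $2\epsilon/3$.

The chain with the larger initial weight keeps the larger weight until it accepts a proposal. At that step the other chain also accepts, and the two meet. From a state of weight at most $M$, the acceptance probability is at least

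$$\int\min\{1,\omega/M\}\,d\pi_T\ge\frac{\pi(\omega\le M)}{M}\ge\frac2{3M}.$$

The distance after $n$ steps is therefore at most $2\epsilon/3+e^{-2n/(3M)}$. Take $n=\lceil\frac32M\log(3/\epsilon)\rceil$. ∎

### A.2 Transport Estimates

Work under Assumption 3.1, and write $\pi=e^{-U}/Z$ with $U(x)=f(x)+\|Ax-y\|^2/(2\sigma^2)$. Define the Bregman cost

$$c(x,x')=U(x')-U(x)-\langle\nabla U(x),x'-x\rangle .$$

We use an inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017, Proposition 1 of the arXiv version). For every law $\nu$ with $H=\mathrm{KL}(\nu\|\pi)<\infty$, there is a coupling $X\sim\pi$, $Y\sim\nu$ with

$$\mathbb E\,c(X,Y)\le H.\tag{7}$$

Its hypotheses are that $U$ is locally Lipschitz and that $\mathbb E_\pi(\|x\|^2+\|\nabla U\|^2)<\infty$, and both hold here. An optimal coupling exists because $c$ is continuous and nonnegative.

**Lemma A.1.** *The coupling in (7) satisfies*

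$$m\,\mathbb E\|Y-X\|^2\le2H,\qquad \mathbb E\|a(Y)-a(X)\|^2\le2H.\tag{8}$$

*Moreover, $\mathbb E_\pi e^{\langle u,a-\bar a\rangle}\le e^{\|u\|^2/2}$ for all $u$, $\operatorname{Cov}_\pi(a)\preceq I$, and $\operatorname{Cov}_\pi(x)\preceq I/m$.*

*Proof.* Strong convexity gives $c(x,x')\ge\frac m2\|x'-x\|^2$. Since $f$ is convex and $L$-smooth,

$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.$$

Adding $\|A(x'-x)\|^2/(2\sigma^2)$ gives $c(x,x')\ge\frac12\|a(x')-a(x)\|^2$. This proves (8).

Now take $\nu\propto e^{\langle u,a\rangle}\pi$. Then

$$\log\mathbb E_\pi e^{\langle u,a-\bar a\rangle}=\mathbb E_\nu\langle u,a-\bar a\rangle-H\le\|u\|\sqrt{2H}-H\le\tfrac12\|u\|^2 .$$

The same argument applies to $\sqrt m\,x$. Expanding at $u=0$ gives the covariance bounds. ∎

Sub-Gaussianity of the score is known (see Altschuler and Chewi, 2024). We will use the fact that a single coupling satisfies both bounds in (8).

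*Proof of (3).* Under the joint law of $(x,y)$, the vector $a=(\nabla f(x)/\sqrt L,\,-e/\sigma)$ has independent centered blocks. Lemma A.1 with $A=0$ gives $\mathbb E\,aa^\top\preceq I$ and $\mathbb E\,xx^\top\preceq I/m$. The vectors $\bar a$ and $\bar x$ are conditional means given $y$. By Jensen's inequality, each of the two data terms in $D$ has mean at most $k^2\|C\|_F^2/m$. ∎

Convexity and smoothness of $f$ also give, for the function $W$ of Section 3.5,

$$\langle a(x),Ch\rangle\le W(x,h)\le\langle a(x),Ch\rangle+\tfrac12\|Ch\|^2.\tag{9}$$

### A.3 Proof of Theorem 3.3

Write $\pi_T=e^{-U_T}/Z_T$, where

$$U_T(x)=f(T^{-1}x)+\frac{\|\tilde AT^{-1}x-y\|^2}{2\sigma^2}.$$

Put $w=U_T-U$ and $B=CT^{-1}$. Then $w(x)=W(x,T^{-1}x)$, so (9) gives

$$\log\omega\le\varphi+\log\frac{Z_T}Z,\qquad \varphi(x):=\langle a(x),Bx\rangle+\tfrac12\|Bx\|^2.\tag{10}$$

Lemma A.1 and the definitions of $D$ and $b$ imply

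$$\mathbb E_\pi\|Bx\|^2\le D,\qquad \mathbb E_\pi\|B^\top a\|^2\le mD,\qquad \mathbb E_\pi\|C^\top a\|^2\le mD,\qquad \|B\|\le b\sqrt m.\tag{11}$$

All integrands below grow at most quadratically, so the expectations are finite.

**Step 1: the normalizing constant.** Apply (7) with $\nu=\pi_T$. This gives

$$\log\frac{Z_T}Z=-\mathbb E\,w(Y)-\mathrm{KL}(\pi_T\|\pi)\le-\mathbb E\big[w(Y)+c(X,Y)\big].$$

Let $\tilde Y=T^{-1}Y$. Strong convexity of $f$ and convexity of the squared norm yield

$$\begin{aligned}U_T(Y)&\ge U(X)+\langle\nabla f(X),\tilde Y-X\rangle+\sigma^{-2}\langle AX-y,\tilde A\tilde Y-AX\rangle+\tfrac m2\|\tilde Y-X\|^2\\&=U(X)+\langle\nabla U(X),Y-X\rangle+\langle a(X),C\tilde Y\rangle+\tfrac m2\|\tilde Y-X\|^2.\end{aligned}$$

Rearranging and then minimizing over $\tilde Y$, we get

$$w(Y)+c(X,Y)\ge\langle a(X),C\tilde Y\rangle+\tfrac m2\|\tilde Y-X\|^2\ge\langle a(X),CX\rangle-\frac{\|C^\top a(X)\|^2}{2m}.$$

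The upper block of $B$ shows that $\|(T^{-1}-I)x\|\le\|Bx\|/\sqrt L$. Using (11), Cauchy–Schwarz and $m\le L$, we conclude that

$$\mathbb E_\pi\varphi+\log\frac{Z_T}Z\le\mathbb E_\pi\Big[\langle C^\top a,(T^{-1}-I)x\rangle+\tfrac12\|Bx\|^2+\frac{\|C^\top a\|^2}{2m}\Big]\le2D.\tag{12}$$

Together with (10), this proves the KL bound.

**Step 2: concentration.** Let $\nu$ have $H=\mathrm{KL}(\nu\|\pi)<\infty$. For the coupling in (7), write $\delta x=Y-X$ and $\delta a=a(Y)-a(X)$. Then

$$\varphi(Y)-\varphi(X)=\langle\delta a,BX\rangle+\langle B^\top a(X),\delta x\rangle+\langle BX,B\,\delta x\rangle+\langle\delta a,B\,\delta x\rangle+\tfrac12\|B\,\delta x\|^2.$$

By (8), (11) and Cauchy–Schwarz,

$$\mathbb E_\nu\varphi-\mathbb E_\pi\varphi\le\psi(H):=(2+b)\sqrt{2DH}+(2b+b^2)H.$$

We now use the conditioning argument of Marton (1996). Suppose that $E=\{\varphi>\mathbb E_\pi\varphi+\psi(\ell)\}$ had $\pi(E)>e^{-\ell}$. Then $\nu=\pi(\cdot\mid E)$ would have $H<\ell$, contradicting the last display. Hence $\pi(E)\le e^{-\ell}$.

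**Step 3: conclusion.** Outside $E$, (10) and (12) give $\log\omega\le2D+\psi(\ell)$. Since $b\sqrt{2D\ell}\le D+b^2\ell/2$, this is at most $3\Phi(\ell)$. That proves (4), and Lemma 2.1 gives the mixing bound. ∎

### A.4 Proof of Theorem 3.4

**The problem.** Write $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$, and put $\lambda=\sqrt{\kappa-2}$ and $b_0=\sqrt\kappa\,t$. Take $y=0$ and

$$f(x)=\tfrac12\big(\|x\|^2+\|x_1+\lambda x_2\|^2\big),\qquad F=I,\qquad \tilde Fx=(x_1,x_2-tx_1),\qquad Ox=x_2.$$

Then $m=1$, $L=\kappa$, $\bar x=0$ and $\bar a=0$. A direct computation gives

$$Kx=\Big(x_1,\;x_2-\frac{t\,x_1}{1+\beta}\Big),\qquad \|Cx\|^2=\frac{(\kappa+\beta^2/\sigma^2)\,t^2}{(1+\beta)^2}\,\|x_1\|^2.$$

Because $\beta\le\kappa\sigma^2\le1$, the last coefficient lies in $[b_0^2/4,\,b_0^2]$. Also $\|I-K^{-1}\|\le t$, so $k\le2$. This proves the stated bounds on $D$ and $b$. For Latent-IMH, the same formulas hold with $\beta=0$.

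**The first marginal.** Both corrections leave $x_1$ unchanged. Taking Schur complements, $x_1$ is a centered Gaussian with precision $\varrho_0I$ under $\pi$ and $\varrho_1I$ under $\pi_T$, where

$$\varrho_0=2-\frac{\lambda^2}{\kappa-1+\sigma^{-2}},\qquad \varrho_1-\varrho_0=\frac{2\lambda t+(\kappa-1)t^2}{1+(\kappa-1)\sigma^2}.$$

Since $\varrho_0\le2$, $\kappa\sigma^2\le1$ and $\kappa\ge3$,

$$\rho:=\frac{\varrho_1}{\varrho_0}-1\ge\frac{b_0+b_0^2}6.\tag{13}$$

For Approx-IMH, use instead $p=\mathcal N(0,I_n)$, $A=\sigma I_n$, $\tilde A=\sigma(1+b_0)I_n$, $y=0$ and $x_1=x$, with any $b_0>0$. Then $b=b_0$, $D=nb_0^2$ and $\rho=b_0+b_0^2/2$, so (13) holds again.

**A rarely proposed event.** The vector $G=\sqrt{\varrho_0}\,x_1$ is standard Gaussian under $\pi$. The ratio of its densities under $\pi$ and $\pi_T$ is $(1+\rho)^{-n/2}e^{\rho\|G\|^2/2}$. On

$$E=\{\|G\|\ge\sqrt n+\sqrt\ell/2\},$$

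this ratio is at least $e^\Gamma$, where

$$\Gamma=\frac n2\big(\rho-\log(1+\rho)\big)+\frac\rho2\Big(\sqrt{n\ell}+\frac\ell4\Big).$$

By (13), $\rho-\log(1+\rho)\ge\rho^2/(2+2\rho)\ge b_0^2/72$. Therefore

$$\Gamma\ge\frac{nb_0^2}{144}+\frac{b_0\sqrt{n\ell}}{12}+\frac{(b_0+b_0^2)\ell}{48}\ge\frac{\Phi(\ell)}{576}.$$

To bound $\pi(E)$, let $\chi(R)\propto R^{n-1}e^{-R^2/2}$ be the density of $\|G\|$. For $R\in[\sqrt n,\sqrt n+1]$ and $s\ge0$,

$$\log\frac{\chi(R+s)}{\chi(R)}\ge(n-1)\Big(\frac sR-\frac{s^2}{2R^2}\Big)-Rs-\frac{s^2}2\ge-2s-s^2.$$

By the central limit theorem, $c_0=\inf_n\mathbb P(\sqrt n\le\|G\|\le\sqrt n+1)$ is positive. Hence

$$\pi(E)\ge c_0e^{-\sqrt\ell-\ell/4}\ge6e^{-\ell}=2\epsilon$$

whenever $\epsilon$ is below a universal $\epsilon_0$.

**Counting proposals.** We finish with the counting argument used by Chatterjee and Diaconis (2018) and Brown (2026). After $N$ steps the state is one of $N+1$ draws from $\pi_T$, so

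$$\pi_TP_T^N(E)\le(N+1)\,\pi_T(E)\le(N+1)\,e^{-\Gamma}\pi(E).$$

If $N+1<e^\Gamma/2$, the total variation distance exceeds $\pi(E)/2\ge\epsilon$. ∎

### A.5 Proofs for Section 3.4

**Proof of Theorem 3.5.** For $x\in\Omega$ and $|t|\le3/(4\theta)$, define

$$\mu_t(x,y)=p\big(x+tv(x)\big)\;q\big(y-A(x)-t\,r(x)\big)\;\big|\det(I+t\nabla v(x))\big|.$$

The map $x\mapsto x+tv(x)$ is injective on $\Omega$. Integrating in $y$ and then changing variables in $x$ gives

$$\int_\Omega\int\mu_t\,dy\,dx\le1.\tag{14}$$

For $t=0$ and $t=1$, the same formula defines probability densities on the whole space. They factor as

$$\mu_0=Z_0(y)\,\pi(x\mid y),\qquad \mu_1=Z_1(y)\,\pi_T(x\mid y),$$

and $Z_0$ is the density of the data.

On $\Omega$ we have $\|(I+t\nabla v)^{-1}\|\le4$. By (5) and (6),

$$-\partial_t^2\log\mu_t\le L\|v\|^2+\sigma^{-2}\|r\|^2+\operatorname{tr}\Big[\big((I+t\nabla v)^{-1}\nabla v\big)^2\Big]\le Q.$$

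Thus $t\mapsto\log\mu_t+Qt^2/2$ is convex. Let $0<s\le1/(4\theta)$, so that $1+s\le3/(4\theta)$. Convexity at the points $(-s,0,1)$ and $(0,1,1+s)$ gives, for $x\in\Omega$,

$$\mu_0\Big(\frac{\mu_0}{\mu_1}\Big)^s\le e^{s(1+s)Q/2}\mu_{-s},\qquad \mu_1\Big(\frac{\mu_1}{\mu_0}\Big)^s\le e^{s(1+s)Q/2}\mu_{1+s}.$$

Choose

$$s=\min\Big\{\sqrt{2\ell/Q},\ \frac1{4\theta}\Big\},\qquad \Gamma=\frac Q2+\sqrt{2Q\ell}+4\theta\ell.$$

Then $\Gamma\ge(1+s)Q/2+\ell/s$. The $x$-marginals of $\mu_0$ and $\mu_1$ are $p$ and $T_\#p$. Markov's inequality, (14) and the assumption on $\Omega$ therefore yield

$$\mathbb P_{\mu_0}\big(\mu_0>e^\Gamma\mu_1\big)\le2e^{-\ell}=\frac{\epsilon\delta}6,\qquad \mathbb P_{\mu_1}\big(\mu_1>e^\Gamma\mu_0\big)\le\frac{\epsilon\delta}6.\tag{15}$$

It remains to condition on $y$. By the first bound in (15) and Markov's inequality,

$$\pi\big(\mu_0>e^\Gamma\mu_1\mid y\big)\le\epsilon/3$$

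outside a set of data of probability at most $\delta/2$. For $E=\{y:Z_1(y)>2e^\Gamma Z_0(y)\}$, the second bound gives

$$2e^\Gamma\,\mathbb P_{\mu_0}(E)\le\mathbb P_{\mu_1}(E)\le e^\Gamma\,\mathbb P_{\mu_0}(E)+\delta/6,$$

so $\mathbb P_{\mu_0}(E)\le\delta/6$.

For all remaining $y$, the weight $\omega=(\mu_0/\mu_1)(Z_1/Z_0)$ satisfies $\pi(\omega>2e^{2\Gamma})\le\epsilon/3$. Lemma 2.1 completes the proof. ∎

**Proof of Corollary 3.6.** Under the stated sub-Gaussian condition, the inequality of Hsu et al. (2012) implies, for any matrix $M$,

$$\mathbb P_p\Big(\|Mx\|>\varsigma\big(\|M\|_F+\sqrt{2\ell}\,\|M\|\big)\Big)\le e^{-\ell}.$$

We have $\|T^{-1}\|\le\frac32$. Applying the inequality with $M=CT^{-1}$ and with $M=C$ shows that

$$\Omega=\big\{x:\|CT^{-1}x\|<2\big(\sqrt D+b\sqrt{2\ell}\big)\big\}$$

has the required probability under $p$ and under $T_\#p$.

The first two terms of (6) sum to $\|CT^{-1}x\|^2$. Since $\nabla v=(I-T)T^{-1}$ and $\varsigma^2\ge1/L$,

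$$\|\nabla v\|_F^2\le\tfrac94D,\qquad \|\nabla v\|\le\min\{\tfrac12,\tfrac32b\}.$$

Theorem 3.5 now applies with $Q=44D+16b^2\ell$ and $\theta=\min\{\frac12,\frac32b\}$. Its exponent is $O(\Phi(\ell))$. ∎

**Proof of Corollary 3.7.** We have $\|J^\dagger\|\le1/s_0$. Differentiating along a unit direction gives

$$\partial J^\dagger=(I-J^\dagger J)(\partial J)^\top(JJ^\top+\beta I)^{-1}-J^\dagger(\partial J)J^\dagger,$$

which has norm at most $2L_J/s_0^2$. Thus $T-\mathrm{id}$ is $C^1$ and $c_1\zeta$-Lipschitz, with $c_1\zeta\le\frac13$. It follows that $T$ is a diffeomorphism and that $v$ is $\frac32c_1\zeta$-Lipschitz.

Also $\|v\|\le\zeta/s_0$. Since $\|I-JJ^\dagger\|\le\beta/s_0^2$, Taylor's theorem gives

$$\|r\|\le\|(I-JJ^\dagger)\Delta A\|+\tfrac12L_J\|v\|^2\le\frac{\beta\zeta+L_J\zeta^2/2}{s_0^2}.$$

Substitute these bounds and $\|\nabla v\|_F^2\le d\theta^2$ into (6). ∎

### A.6 Proof of Theorem 3.8

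Let $x\sim\pi$ and $h\sim\mathcal N(0,\eta I)$ be independent, and let $z=x-Th$. Given $z$, the law of $h$ is

$$\pi_z(h)\propto\pi(z+Th)\,e^{-\|h\|^2/(2\eta)}.$$

Steps 2 and 3 of Algorithm 1 form an IMH step with target $\pi_z$ and proposal $g_z$. Hence the kernel $P$ of the algorithm is reversible with respect to $\pi$. The weight of this IMH step is

$$\omega=\frac{\pi_z(h)}{g_z(h)}=e^{W}\,\mathbb E[e^{-W}\mid z],\qquad W=W(x,h).$$

**Step 1: the local weight.** By (9), Lemma A.1, the independence of $x$ and $h$, and $j\ge1$,

$$\mathbb E[e^{\pm2jW}\mid h]\le\exp\big(\pm2j\langle C^\top\bar a,h\rangle+3j^2\|Ch\|^2\big).$$

For a standard Gaussian vector $G$ and a matrix $0\preceq N\preceq I/4$,

$$\mathbb Ee^{\langle u,G\rangle+G^\top NG}=\det(I-2N)^{-1/2}e^{u^\top(I-2N)^{-1}u/2}\le e^{2\operatorname{tr}N+\|u\|^2}.$$

The choice of $\eta$ ensures that $N=3j^2\eta\,C^\top C\preceq I/4$ and that

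$$6j^2\eta\big(\|C\|_F^2+\|C^\top\bar a\|^2\big)\le j/2.$$

Thus $\mathbb Ee^{\pm2jW}\le e^{j/2}$. Cauchy–Schwarz and Jensen's inequality give $\mathbb E\omega^j\le e^{j/2}$, and so

$$\mathbb P(\omega>e^{3/2})\le e^{-j}.\tag{16}$$

**Step 2: the exact Gibbs chain.** Given $z$, draw $h'\sim\pi_z$ independently of $h$. Let $x'=z+Th'$, and let $\omega'$ be its weight. The pair $(T^{-1}x,T^{-1}x')$ is one stationary step of the exact proximal sampler with step size $\eta$.

Its target is $\alpha$-strongly log-concave with $\alpha=m/k^2$, so it satisfies the Poincaré inequality $\operatorname{Var}\phi\le\alpha^{-1}\mathbb E\|\nabla\phi\|^2$. Under this inequality, one step contracts the $\chi^2$ divergence by the factor $(1+\alpha\eta)^{-2}$ (Chen et al., 2022, Theorem 4). By Cauchy–Schwarz, every bounded $\phi\ge0$ therefore satisfies

$$\tfrac12\,\mathbb E\big(\phi(x)-\phi(x')\big)^2\ge\frac{\operatorname{Var}_\pi\phi}{\Lambda},\qquad \Lambda:=1+\frac1{\alpha\eta}=1+12(jD+j^2b^2).\tag{17}$$

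**Step 3: comparison.** We follow the weak Poincaré method of Andrieu et al. (2022). For $0\le\phi\le\gamma$, (16) and (17) give

$$\langle\phi,(I-P)\phi\rangle_\pi=\tfrac12\,\mathbb E\,\frac{(\phi(x)-\phi(x'))^2}{\max\{\omega,\omega'\}}\ge e^{-3/2}\Big(\frac{\operatorname{Var}_\pi\phi}\Lambda-\gamma^2e^{-j}\Big).\tag{18}$$

The operator $P$ is positive semidefinite. Indeed, for any bounded $\phi$, rejections contribute a nonnegative amount to $\langle\phi,P\phi\rangle_\pi$. Accepted moves contribute

$$\mathbb E\,\frac{\phi(x)\phi(x')}{\max\{\omega,\omega'\}}=\int_0^\infty\mathbb E\Big[\mathbb E\big[\phi(x)\mathbf 1_{\{1/\omega>s\}}\mid z\big]^2\Big]\,ds\ge0.$$

It follows that $\operatorname{Var}_\pi(P\phi)\le\operatorname{Var}_\pi\phi-\langle\phi,(I-P)\phi\rangle_\pi$.

**Step 4: conclusion.** Let $\phi_n$ be the density of the $n$th iterate with respect to $\pi$. By reversibility, $\phi_n=P^n\phi_0$, so $0\le\phi_n\le\gamma$. Also $\operatorname{Var}_\pi\phi_0\le\gamma$. Iterating Step 3 gives

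$$\operatorname{Var}_\pi\phi_n\le\gamma\exp\Big(-\frac{n}{e^{3/2}\Lambda}\Big)+\Lambda\gamma^2e^{-j}.$$

We have $\Lambda\le24j^2(1+D)$ and $j^2e^{-j/2}\le3$. The second term is therefore at most $72(1+D)\gamma^2e^{-j/2}\le2\epsilon^2$. For $n=\lceil\frac94\Lambda j\rceil\le3\Lambda j$, the first term is at most $\gamma e^{-j/2}\le\epsilon^2$. The total variation distance is then at most $\frac12(\operatorname{Var}_\pi\phi_n)^{1/2}\le\epsilon$. ∎
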